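# Minimax rates for regression-based hidden Markov models with fused states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order selection by fusion fits a hidden Markov model with $K$ states and reports the number $m$ of distinct coefficient vectors. The fit keeps all $K$ states, and states that share a vector can carry memory. We ask what this memory costs when the law of the coefficient trajectory is estimated from $n$ subjects seen at $T\ge3$ visits. The responses are normal with known variance, and the transitions and coefficients may depend on the visit. If the $m\ge2$ distinct vectors are at least $\epsilon$ apart, with $\epsilon$ small, the minimax risk in a transport distance at scale $\epsilon$ has order $\min(1,\epsilon^{-D}n^{-1/2})$. We find $D$ exactly for all $K$, $m$ and $T$. One surplus state is free, two make $D$ grow linearly in $T$, and $m$ of them remove all benefit of the Markov property. Without separation, and for $K\ge3$, we determine the minimax Wasserstein exponent to within $K/3$, and exactly for $K=3,4,6$. For even $K\ge4$, time-constant coefficients and $T\ge3K$, the minimax rate is $n^{-1/\{(K-2)T\}}$.

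*Keywords:* fused states, heterogeneous transitions, hidden Markov model, longitudinal data, minimax rate, mixing measure.

*MSC:* Primary 62M05, Secondary 62C20

## 1. Introduction

Hidden Markov models (HMMs) are a standard tool for panel data in which subjects move between unobserved regimes. One way to choose the number of regimes is to fit too many and fuse them by penalizing the differences between their parameters [5, 8, 10]. Lin and Song [9] developed this approach for the regression-based HMM (RHMM). They fit $K$ states, count the distinct coefficient vectors, and study the fit through its mixing measure $G$, the law of the coefficient trajectory over $T$ visits. Their order selection theorem assumes that $G$ is estimated at rate $n^{-1/4}$, which they motivate by viewing the RHMM as a finite mixture. They propose heterogeneous transitions and time-varying coefficients as extensions. Visit-specific transitions are common in latent Markov modeling [2], and they are natural for the unequally spaced visits analyzed in [9].

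Fusion has a consequence in an HMM that it does not have in a mixture. Two mixture components with the same parameter are one component. Two hidden states with the same parameter may still have different transition probabilities, so the coefficient trajectory need not be Markov. How much harder is it to estimate $G$ when $K$ states share $m$ coefficient vectors, and how does the answer depend on $T$?

For mixtures with $K$ components, the $n^{-1/4}$ rate associated with Chen [4] is a pointwise rate. The minimax rate is $n^{-1/(4K-2)}$ [6, 7, 14]. Applied to the $K^T$ trajectories of an HMM, this gives only $n^{-1/(4K^T-2)}$. The identifiability of HMMs with coinciding emissions has been studied since [3], and Weiss and Nadler [13] treat one coinciding pair. Abraham et al. [1] obtain sharp separation exponents for two states.

The closest work is by Pham et al. [11], who study homogeneous Gaussian HMMs with $m$ distinct true centers. For trajectory probabilities, they obtain the separation exponent $2m-1$ when exactly $m$ states are fitted. When more states are fitted, their exponents grow with the number of visits. Their examples for the overfitted case choose the number of fitted states according to the number of visits, and they note that these examples give neither minimax rates nor sharpness for a prescribed number of states.

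In this study, we fix the number of states and allow the dynamics to depend on the visit. We obtain the exact minimax separation exponent for every $(K,m,T)$ with $m\ge2$ and $T\ge3$. Without separation, we show that the minimax Wasserstein exponent is $(\lfloor K/2\rfloor-1)T+O(K)$ for $K\ge3$, and we find it exactly in several cases. We borrow moment comparison by polynomial interpolation from [14] and the reduction to one dimension by projection from [6]. The lower bounds combine moment matching with the classical parity example of limited independence. The main new tools are a telescoping identity that compares two hidden chains through a forward polynomial for one and a backward polynomial for the other, and a bound for each of its terms that requires no matching of states.

Section 2 sets out the model and the minimax rates. Section 3 gives the estimator and the inequalities behind it. Section 4 evaluates the exponent in an example, and Section 5 discusses limitations. All proofs are in the Appendix.

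## 2. Regression-based Hidden Markov Model with Fused States

### *2.1. Model Description*

We observe $n$ independent, identically distributed subjects at $T\ge3$ visits. The states $S_{i1},\dots,S_{iT}\in\{1,\dots,K\}$ of subject $i$ form a Markov chain, independent of the covariates, with an arbitrary initial law and transition matrices $P_2,\dots,P_T$. Given the states and covariates, the responses are independent and

$$y_{it}\sim N(x_{it}^\top\beta_{tk},1)\quad\text{when }S_{it}=k,\qquad \beta_{tk}\in\mathbb R^d,\quad\|\beta_{tk}\|_2\le1.$$

The first coordinate of $x_{it}$ is 1. If $d>1$, the remaining covariates of a subject have a known joint density with bounded support. The data distribution depends on the parameters only through the mixing measure

$$G=\text{the law of }(\beta_{1S_{i1}},\dots,\beta_{TS_{iT}}).$$

Constants in $\lesssim$ and $\asymp$ depend only on $K$, $T$, $d$ and the covariate law.

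### *2.2. Fused States and Loss Functions*

**Definition 1.** Let $\mathcal G(K)$ be the set of all such mixing measures. Let $\mathcal G(K,m,\epsilon)$ consist of those arising from models in which, at every visit, $\beta_{t1},\dots,\beta_{tK}$ take exactly $m$ distinct values, any two at least $\epsilon$ apart. A superscript $c$ restricts a class to coefficients that do not depend on $t$. A superscript $h$ restricts it to homogeneous stationary chains.

No lower bound on state or transition probabilities is imposed.

Let $W_1$ be the Wasserstein distance, and let $\rho_\epsilon$ be the transport distance with cost $\min(1,\|u-v\|_2/\epsilon)$. On $\mathcal G(K,m,\epsilon)$, the loss $\rho_\epsilon$ controls the trajectory probabilities $\hat\alpha(k_1,\dots,k_T)$ that [9] defines by assigning each fitted vector to the nearest true one. Their $\ell_1$ error is at most $4\rho_\epsilon$. For a class $\mathcal G$ and a loss $\rho$, write

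$$R_n(\mathcal G,\rho)=\inf_{\hat G}\sup_{G\in\mathcal G}E\rho(\hat G,G).$$

### *2.3. Minimax Rates*

Define

$$a=\min(m,K-m),\qquad b=\min\{m,2(K-m)\},$$

$$D(K,m,T)=\max\{2m-1,\ 2(m-1)+(b-1)+(T-3)(a-1)\}.\tag{1}$$

**Theorem 1.** *Let $2\le m\le K$ and $T\ge3$. There is $\epsilon_0>0$ such that, for all $n\ge1$ and $0<\epsilon\le\epsilon_0$,*

$$R_n\{\mathcal G(K,m,\epsilon),\rho_\epsilon\}\asymp\min\{1,\ \epsilon^{-D(K,m,T)}n^{-1/2}\}.$$

*The same holds for $\mathcal G^c(K,m,\epsilon)$. If $K\ge2m$, it also holds for $\mathcal G^h(K,m,\epsilon)$.*

**Remark 1.** There are three regimes.

- If $K\le m+1$, then $D=2m-1$ for every $T$, as for a mixture.
- If $K\ge m+2$, each further visit adds $a-1\ge1$ to $D$.
- If $K\ge2m$, then $D=T(m-1)$. This is also the exponent for $K=m^T$, where the coefficient trajectory can have any law on its grid.

Here $a$ is the largest number of coefficient vectors that one model can duplicate, and $b$ is the largest number that two competing models can duplicate between them. Formula (1) shows that the larger number can be exploited at only one interior visit.

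We next drop separation. For $K\ge3$, put $j=\lfloor K/2\rfloor$ and

$$D_-=2K-3+\lfloor2K/3\rfloor+(T-3)(j-1),\qquad D_+=2K-5+2\lceil K/2\rceil+(T-3)(j-1).$$

Then $0\le D_+-D_-<K/3$, and $D_+=D_-$ for $K\in\{3,4,6\}$.

**Theorem 2.** *Let $K\ge3$ and $T\ge3$. Then:*

*(1) $n^{-1/(2D_-)}\lesssim R_n\{\mathcal G(K),W_1\}\lesssim n^{-1/(2D_+)}$. In particular, the minimax rates for $K=3,4,6$ are $n^{-1/10}$, $n^{-1/(2T+8)}$ and $n^{-1/(4T+14)}$, respectively.*

*(2) If $K\ge4$, the minimax $W_1$ risks over $\mathcal G^c(K)$ and over $\mathcal G^h(K)$ are both $\gtrsim n^{-1/\{2(j-1)T\}}$.*

*(3) If $K\ge4$ is even and $T\ge3K$, then $R_n\{\mathcal G^c(K),W_1\}\asymp n^{-1/\{(K-2)T\}}$.*

**Remark 2.** The minimax rate therefore worsens with the length of the panel when $K\ge4$, but not when $K=3$. Either extension proposed in [9] is enough on its own to cause this. These statements are uniform over the class, so they do not contradict the pointwise assumption made in [9].

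## 3. Estimation

### *3.1. Minimum Distance Estimator*

Let $M_\nu(G)$ be the mixed moment of $G$ with multi-index $\nu=(\nu_1,\dots,\nu_T)$, where $\nu_t\in\mathbb N_0^d$ and $|\nu_t|\le KT$. Let $H_k$ be the monic Hermite polynomial, so that $EH_k(y)=\theta^k$ for $y\sim N(\theta,1)$. Then

$$E\Big\{\prod_tH_{k_t}(y_{it})\,\Big|\,x_i\Big\}=\sum_{\nu:\,|\nu_t|=k_t\ \forall t}c_\nu M_\nu(G)\,x_i^\nu,$$

where the $c_\nu>0$ are products of multinomial coefficients. The monomials in this sum are linearly independent in $L^2$ of the covariate law. Let $\{\omega_\nu\}$ be the polynomial basis dual to $\{c_\nu x^\nu\}$. The statistic

$$\hat M_\nu=n^{-1}\sum_i\omega_\nu(x_i)\prod_tH_{|\nu_t|}(y_{it})$$

is unbiased for $M_\nu(G)$ and has variance $\lesssim n^{-1}$.

Given a class $\mathcal G$, let $\hat G\in\mathcal G$ minimize $\max_\nu|\hat M_\nu-M_\nu(\hat G)|$ to within $n^{-1/2}$. Choosing it from a fixed countable dense subset makes it measurable. With $\delta(G,\bar G)=\max_\nu|M_\nu(G)-M_\nu(\bar G)|$, the triangle inequality gives

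$$\sup_{G\in\mathcal G}E\,\delta(\hat G,G)\lesssim n^{-1/2}.\tag{2}$$

### *3.2. Inverse Inequalities*

**Theorem 3.** *Let $T\ge3$ and $\delta=\delta(G,\bar G)$.*

*(1) If $2\le m\le K$, $\epsilon\le1$ and $G,\bar G\in\mathcal G(K,m,\epsilon)$, then $\rho_\epsilon(G,\bar G)\lesssim\epsilon^{-D(K,m,T)}\delta$.*

*(2) If $K\ge3$ and $G,\bar G\in\mathcal G(K)$, then $W_1(G,\bar G)\lesssim\delta^{1/D_+}$.*

*(3) If $K\ge4$ is even, $T\ge3K$ and $G,\bar G\in\mathcal G^c(K)$, then $W_1(G,\bar G)\lesssim\delta^{1/\{(j-1)T\}}$.*

These inequalities are deterministic, so they apply to any estimator in the class whose moments are accurate.

## 4. Numerical Illustration

Table 1 evaluates (1) at the upper bound $K=7$ used in [9].

**Table 1:** The exponent $D(K,m,T)$. The sample size needed for a fixed small $\rho_\epsilon$ risk has order $\epsilon^{-2D}$.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
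| $K=m$, any $T$ | 3 | 5 | 7 | 9 | 11 | 13 |
| $K=7$, $T=4$ | 4 | 8 | 11 | 12 | 11 | 13 |
| $K=7$, $T=6$ | 6 | 12 | 15 | 14 | 11 | 13 |

The Alzheimer's disease analysis in [9] has $K=7$, $m=5$ and $T=4$. With visit-specific transitions, the worst-case sample size for these dimensions has order $\epsilon^{-24}$. Refitting with five states lowers it to $\epsilon^{-18}$, but only by assuming that the coefficient trajectory is itself Markov. The table also shows that the exponent is not monotone in $m$.

## 5. Discussion

We have determined the price of surplus states in a separated normal RHMM with visit-specific dynamics. Several limitations remain.

First, without separation we have not found the exact exponent over $\mathcal G(K)$ for $K=5$ or $K\ge7$. We expect it to be $D_-$, but have not proved this. Second, our lower bounds that grow with $T$ require either the transitions or the coefficients to vary with the visit, and they use transition matrices of rank at most two. They make no claim about models in which both are constant. Third, $T$ is fixed, and we do not track the dependence of the constants on it. Finally, we do not study the cost of computing $\hat G$, or whether the penalized likelihood estimator of [9] attains these rates.

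## Appendix A: Auxiliary Results

### *A.1. Comparing Two Chains*

In this subsection $d=1$. We compare two models and mark the second with a bar. We call $\beta_{t1},\dots,\beta_{tK}$ the *values* at visit $t$, and write

$$Z_t=\beta_{tS_t},\qquad G(H)=EH(Z),\qquad\Delta=G-\bar G.$$

Let $\delta\in(0,1]$ be any upper bound for $\delta(G,\bar G)$. For a polynomial $H$, let $\|H\|$ be the sum of its absolute coefficients. This norm is submultiplicative and dominates the supremum on $[-1,1]^T$. All polynomials below have degree at most $KT$ in each variable, so $|\Delta(H)|\le\delta\|H\|$. Conditional expectations given null states are set to zero.

For $0<\eta\le1$, call $\psi:[-1,1]\to[-1,1]$ *$\eta$-smooth* if $|\psi^{(k)}|\lesssim\eta^{-k}$ for $k\le KT$. Let $q$ be monic of degree $l\le K$ with roots in $[-1,1]$. Write $q^\circ(z)$ for the product of the $l-1$ smallest distances from $z$ to these roots. Newton interpolation at the roots, counted with multiplicity, gives $\psi=\phi+qg$ with

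$$\|\phi\|\lesssim\eta^{1-l},\qquad|g|\lesssim\eta^{-l},\qquad|g'|\lesssim\eta^{-l-1},\qquad|\psi-\phi|\lesssim\eta^{1-l}q^\circ.\tag{3}$$

The last bound, for $l\ge1$, holds because $(z-z_i)g(z)$ is a difference of two divided differences of order $l-1$ for each root $z_i$. If $l=0$, then $\phi=0$.

**Lemma 1.** *Let $2\le l\le K$, and suppose that $\bar Z_t$ takes at most $l$ values. Let $p$ be monic of degree $l$, with roots in $[-1,1]$, and suppose that $p(Z_t)=0$. Then $E\,p^\circ(\bar Z_t)^{(2l-1)/(l-1)}\lesssim\delta$.*

**Proof.** Fix a support point $z$ of $\bar Z_t$ with $p(z)\ne0$, and let $R$ be its distance to the farthest root of $p$. Let $p_1$ and $p_2$ be the monic polynomials whose roots are the support points of $\bar Z_t$ inside and outside $[z-R,z+R]$, respectively. Let $\tilde p$ interpolate $p$ at the roots of $p_1$.

All roots of $p$ lie in this interval, so its divided differences of order $i$ there are $O(R^{l-i})$. Hence

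$$\|\tilde p\|\lesssim R^{l-\deg p_1+1}\lesssim R\,|p_2(z)|.$$

The polynomial $H=p\tilde pp_2/\{Rp_2(z)\}$ therefore has $\|H\|\lesssim1$. It vanishes at $Z_t$. It is nonnegative at $\bar Z_t$, because $p_2$ has constant sign on the interval. Thus $P(\bar Z_t=z)\,p(z)^2/R\le\bar G(H)\lesssim\delta$. Finally, $p^\circ(z)^{(2l-1)/(l-1)}\le p(z)^2/R$. □

**Lemma 2.** *Let $\Psi=\prod_t\psi_t(z_t)$ and $F_0=B_{T+1}=1$. Suppose that $F_t(z_1,\dots,z_t)$, for $1\le t<T$, and $B_t(z_t,\dots,z_T)$, for $1<t\le T$, satisfy*

$$E\{F_t(\bar Z)\mid\bar S_t\}=E\Big\{\prod_{u\le t}\psi_u(\bar Z_u)\,\Big|\,\bar S_t\Big\},\qquad E\{B_t(Z)\mid S_t\}=E\Big\{\prod_{u\ge t}\psi_u(Z_u)\,\Big|\,S_t\Big\}.\tag{4}$$

*Then*

$$\Delta(\Psi)=\sum_{t=1}^T\Delta(F_{t-1}\psi_tB_{t+1})-\sum_{t=1}^{T-1}\Delta(F_tB_{t+1}).\tag{5}$$

**Proof.** By the Markov property, $G(F_{t-1}\psi_tB_{t+1})$ equals $G(F_{t-1}B_t)$ for $t>1$ and equals $G(\Psi)$ for $t=1$. Likewise, $\bar G(F_{t-1}\psi_tB_{t+1})$ equals $\bar G(F_tB_{t+1})$ for $t<T$ and equals $\bar G(\Psi)$ for $t=T$. Sum over $t$. □

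**Definition 2.** A model is *$(e,\lambda)$-split* at visit $t$ if there are a set $\mathcal A$ of states and a monic polynomial $r$ of degree $e$, with roots in $[-1,1]$, such that:

- $r(\beta_{tk})=0$ for $k\notin\mathcal A$;
- the values $\beta_{tk}$, $k\in\mathcal A$, are distinct, and their Lagrange polynomials satisfy $\|L_k\|\lesssim\lambda$.

Splits allow us to construct polynomials satisfying (4). Let $B_T$ interpolate $\psi_T$ at the values of the first model. Suppose that this model is $(e,\lambda)$-split at $t$ and that $\psi_t$ is $\eta$-smooth. Write $\psi_t=\phi+rg$ as in (3), put $\gamma_k=E\{B_{t+1}(Z)\mid S_t=k\}$, and define

$$B_t=\phi B_{t+1}+r\sum_{k\in\mathcal A}g(\beta_{tk})\gamma_kL_k.\tag{6}$$

Then $E\{B_t(Z)\mid S_t=k\}=\psi_t(\beta_{tk})\gamma_k$, so (4) passes from $t+1$ to $t$. If $|\gamma_k|\le\gamma_*$ for all $k$, then

$$\|B_t\|\lesssim1_{\{e\ge1\}}\eta^{1-e}\|B_{t+1}\|+\eta^{-e}\lambda\gamma_*.\tag{7}$$

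The polynomials $F_t$ are constructed in the same way, forward in time and from the second model.

**Lemma 3.** *Suppose that both models are $(e,\lambda)$-split at $t$, with $2e\le K$, and that $\psi(z_t)$ is $\eta$-smooth. Let $F$ and $B$ be polynomials in the coordinates before and after $t$, respectively. Suppose that $\alpha_l=E\{F(\bar Z)\mid\bar S_t=l\}$ and $\gamma_k=E\{B(Z)\mid S_t=k\}$ are bounded in absolute value by $\alpha_*$ and $\gamma_*$. Then*

$$\frac{|\Delta(F\psi B)|}{\delta}\lesssim1_{\{e\ge1\}}\eta^{1-2e}\|F\|\|B\|+\eta^{-2e}\lambda(\gamma_*\|F\|+\alpha_*\|B\|)+\eta^{-2e-1}\lambda^2\alpha_*\gamma_*.\tag{8}$$

**Proof.** Drop the subscript $t$. Put $q=r\bar r$, write $\psi=\phi+qg$, and define

$$\Gamma=\sum_{k\in\mathcal A}g(\beta_k)\gamma_kL_k,\qquad\bar\Gamma=\sum_{l\in\bar{\mathcal A}}g(\bar\beta_l)\alpha_l\bar L_l.$$

The Markov property gives $G(FqgB)=G(Fq\Gamma)$ and $\bar G(FqgB)=\bar G(q\bar\Gamma B)$.

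Let $h_{kl}$ be affine with $h_{kl}(\bar\beta_l)=g(\beta_k)$ and $h_{kl}(\beta_k)=g(\bar\beta_l)$, and take it constant if $\beta_k=\bar\beta_l$. By (3), $\|h_{kl}\|\lesssim\eta^{-2e-1}$. The polynomial $qL_k\bar L_l$ vanishes at every state of the first model except possibly $k$, and at every state of the second except possibly $l$. Hence

$$\bar G(Fq\Gamma)=\sum_{k,l}\alpha_l\gamma_k\,\bar G(h_{kl}qL_k\bar L_l),\qquad G(q\bar\Gamma B)=\sum_{k,l}\alpha_l\gamma_k\,G(h_{kl}qL_k\bar L_l).$$

Combining these four equalities yields

$$\Delta(F\psi B)=\Delta(F\phi B)+\Delta(Fq\Gamma)+\Delta(q\bar\Gamma B)-\sum_{k,l}\alpha_l\gamma_k\,\Delta(h_{kl}qL_k\bar L_l).$$

Every argument of $\Delta$ on the right is a polynomial, and (8) follows from (3). □

**Lemma 4.** *Let $0<\epsilon\le1$. Suppose that $|\Delta(\prod_t\psi_t)|\lesssim\epsilon/\eta$ whenever $\epsilon\le\eta\le1$ and all $\psi_t$ are $\eta$-smooth. Then $W_1(G,\bar G)\lesssim\epsilon$.*

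**Proof.** Sort the at most $2KT$ values of the two models. Let $h_1>\dots>h_N$ be the distinct gap lengths that exceed $\epsilon$. Cut the values into blocks at all gaps of length at least $h_i$, and let $\Pi_i$ send each coordinate to the left end of its block. Let $\Pi_0$ send every coordinate to the smallest value.

For a 1-Lipschitz $H$, we have $|H-H\circ\Pi_N|\lesssim\epsilon$ on the supports. Each $H\circ\Pi_i-H\circ\Pi_{i-1}$ is a combination of boundedly many products of block indicators, with coefficients $O(h_i)$. These indicators extend to $\min(h_i,1)$-smooth functions, so each level contributes $O(\epsilon)$ to $\Delta(H)$. Kantorovich duality completes the proof. □

### *A.2. Least Favorable Models*

The *order* of a signed measure is the least total degree of a monomial that it does not annihilate. Orders add under tensor products. Call a family of pairs of scalar models, indexed by small $w>0$, a *$D$-family* if:

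- all values lie in a fixed bounded interval;
- within each model and visit, distinct values are at least 1 apart;
- $G_w-\bar G_w$ has order at least $D$, and $W_1(G_w,\bar G_w)\asymp w$.

**Lemma 5.** *Multiply the values of a $D$-family by a small $\epsilon$, use them as intercepts, and set the other coefficients to zero. Any class $\mathcal G$ containing the resulting models satisfies $R_n(\mathcal G,\rho_\epsilon)\gtrsim\min(1,\epsilon^{-D}n^{-1/2})$.*

**Proof.** The responses are independent of the covariates and have density $f(y)=\int\varphi(y-\epsilon z)\,dG_w(z)$, where $\varphi$ is the standard normal density on $\mathbb R^T$. Subtract from the integrand its Taylor polynomial of degree $D-1$ in $z$. This leaves $f-\bar f$ unchanged. Bounding the Lipschitz constant of the remainder gives

$$|f-\bar f|(y)\lesssim w\epsilon^D(1+\|y\|_1)^De^{\|y\|_1}\varphi(y).$$

Also $\bar f(y)\gtrsim e^{-\|y\|_1}\varphi(y)$, so $\chi^2(f,\bar f)\lesssim w^2\epsilon^{2D}$. The scaled mixing measures are at $\rho_\epsilon$ distance $\asymp w$. Take $w$ to be a small multiple of $\min(1,\epsilon^{-D}n^{-1/2})$ and apply Le Cam's two-point method [12, Theorem 2.2]. □

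**Lemma 6.** *The following families of $K$-state models exist.*

*(1) For $m\le K$, a $(2m-1)$-family with $m$ distinct, time-constant values.*

*(2) Let $2\le m_1,m_T\le K$ and $1\le m_t<K$ for $1<t<T$. Put $a_t=\min(m_t,K-m_t)$ and $b_t=\min\{m_t,2(K-m_t)\}$. There is a $D$-family with $m_t$ distinct values at visit $t$, where*

$$D=(m_1-1)+(m_T-1)+\sum_{1<t<T}(a_t-1)+\max_{1<t<T}(b_t-a_t).$$

*If all $m_t$ are equal, the values can be taken time-constant.*

*(3) For $K\ge2m\ge4$, a $T(m-1)$-family of homogeneous stationary chains with $m$ distinct values at each visit.*

**Proof.** Whenever a construction uses fewer than $K$ states, split one state into identical copies.

(1) At an $m$-point law $\mu_0$, the map from weights and atoms to the moments of degrees $0,\dots,2m-1$ has a nonsingular Jacobian, of confluent Vandermonde type. There is therefore a smooth curve $\mu_w$ of $m$-point laws along which only the last of these moments changes, by $w$. Take $\mu_w^{\otimes T}$ and $\mu_0^{\otimes T}$.

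(2) For a finite set $A$, let $p_A$ be the monic polynomial with roots $A$. Let $\ell_A$ be the divided difference measure, with mass $\ell_A(z)=1/p_A'(z)$ at $z\in A$. Its Cauchy transform is $1/p_A$, so its order is $|A|-1$.

Choose sets $A_t\subset V_t$ of sizes $a_t$ and $m_t$. At visit $t$, use one state with value $z$ for each $z\in V_t\setminus A_t$, and two states $(z,\sigma)$, $\sigma=\pm1$, for each $z\in A_t$. Let $\pi_t$ be uniform on the values and split evenly between the signs.

At interior visits, put $u_t(z,\sigma)=\sigma$ and $v_t(z,\sigma)=\sigma m_t\ell_{A_t}(z)$, and set both to zero on unsigned states. At the ends, put $v_1=m_1\ell_{V_1}(z)$ and $u_T=m_T\ell_{V_T}(z)$. For small $\kappa\ge0$, start the chain from $\pi_1$ and let

$$P_t(k,k')=\pi_t(k')\{1+\kappa\,v_{t-1}(k)u_t(k')\}.\tag{9}$$

These matrices are stochastic because $u_t$ has mean zero under $\pi_t$.

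Expand the trajectory probability over subsets of the $T-1$ transitions. If a subset is neither empty nor full, some interior visit is adjacent to exactly one of its members. Summing over the sign at that visit removes the term. With $w=\kappa^{T-1}$, this gives

$$G_w=\bigotimes_t\mathrm{Unif}(V_t)+w\,\ell_{V_1}\otimes\Big(\bigotimes_{1<t<T}\ell_{A_t}\Big)\otimes\ell_{V_T}.$$

Let $c=\max_{1<t<T}(b_t-a_t)$. If $c=0$, take $\bar G_w=G_0$.

If $c>0$, construct $\bar G_w$ in the same way from sets $\bar A_t\subset V_t$. Take $\bar A_t=A_t$ except at the visits where $b_t-a_t=c$. At those visits, $c\le a_t$ and $a_t+c\le m_t$. Choose a monic $Q$ with $c$ simple real roots and a small $\zeta\ne0$. Let $A_t$ and $\bar A_t$ consist of the roots of $Q$ and of $Q-\zeta$, respectively, together with a common set $I$ of $a_t-c$ further points. Then

$$\frac1{p_{A_t}}-\frac1{p_{\bar A_t}}=-\frac{\zeta}{p_IQ(Q-\zeta)},$$

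so $\ell_{A_t}-\ell_{\bar A_t}$ has order $a_t-1+c$. By telescoping, $\bigotimes\ell_{A_t}-\bigotimes\ell_{\bar A_t}$ has order at least $\sum(a_t-1)+c$. It is nonzero because the two supports differ.

In both cases, $G_w-\bar G_w$ is $w$ times a fixed nonzero measure of order at least $D$. A dilation gives the required spacing. If all $m_t$ are equal, use the same sets at every visit.

(3) Let $|V|=m$, $\ell=\ell_V$ and $z_0\in V$. Use (9) on $V\times\{\pm1\}$ with

$$\pi(z,\sigma)\propto|\ell(z)|,\qquad u=\sigma,\qquad v=\sigma\operatorname{sgn}\ell(z).$$

The law $\pi$ is stationary because $v$ has mean zero. Give $(z,\sigma)$ the value $z$ at interior visits. At visit 1, give it the value $z$ if $\sigma=1$ and $z_0$ otherwise. At visit $T$, give it the value $z$ if $\sigma=\operatorname{sgn}\ell(z)$ and $z_0$ otherwise. Since $\ell$ has total mass zero, the same expansion shows that $G_w-G_0$ is a fixed positive multiple of $w\,\ell^{\otimes T}$. □

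## Appendix B: Proof of Theorems

**Proof of Theorem 1.** The upper bound follows from (2), Theorem 3(1) and $\rho_\epsilon\le1$. For the lower bound, apply Lemma 5 to Lemma 6(1) and, when $m<K$, to Lemma 6(2) with all $m_t=m$. Both families have time-constant coefficients. For $\mathcal G^h$ with $K\ge2m$, use Lemma 6(3). □

**Proof of Theorem 2.** The upper bounds follow from (2), Theorem 3 and Jensen's inequality. Since $W_1\ge\epsilon\rho_\epsilon$, Lemma 5 with $\epsilon$ a small multiple of $n^{-1/(2D)}$ turns a $D$-family into the lower bound $n^{-1/(2D)}$.

For part (1), use Lemma 6(2) with $m_1=m_T=K$, $m_2=\lfloor2K/3\rfloor$ and all other $m_t=j$. This gives $D=D_-$. For parts (2) and (3), use Lemma 6(2) and (3) with $m=j$ at every visit. This gives $D=(j-1)T$. □

**Proof of Theorem 3.** A random direction shows that some unit vector $v$ satisfies $|v^\top(\beta-\beta')|\gtrsim\|\beta-\beta'\|_2$ for all pairs among the $2KT$ coefficient vectors. Projection onto $v$ preserves ties, and it preserves separation and transport distances up to constants. It increases $\delta$ by at most a constant factor. We may therefore assume $d=1$. The claims are trivial for $\delta>1$, so we use the notation of Appendix A.1.

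***Part (1).*** Write $D=D(K,m,T)$. Let $p_t$ be the monic polynomial whose roots are the $m$ values of the first model. Apply $\Delta$ to $p_t$ times each Lagrange polynomial of the $m$ values of the second model. This gives

$$E|p_t(\bar Z_t)|\lesssim\delta\epsilon^{1-m}.\tag{10}$$

Let the $\psi_t$ be $\epsilon$-smooth, and let $\xi_t$ interpolate $\psi_t$ at the roots of $p_t$. By (3) and (10),

$$\zeta_t:=|\psi_t-\xi_t|(\bar Z_t)\quad\text{satisfies}\quad E\zeta_t\lesssim\delta\epsilon^{1-2m}.\tag{11}$$

The same holds with the models exchanged. We claim that $|\Delta(\Psi)|\lesssim\delta\epsilon^{-D}$.

In each model, at most $a$ values are shared by several states. Take $a$ values, including all the shared ones, as the roots of $r$. This shows that both models are $(a,\epsilon^{-(m-a-1)})$-split at every visit. Construct $F_t$ and $B_t$ by (6). By (4), we may take $\alpha_*=\gamma_*=1$, and (7) gives

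$$\|F_t\|\lesssim\epsilon^{-(m-1)-(t-1)(a-1)_+},\qquad\|B_t\|\lesssim\epsilon^{-(m-1)-(T-t)(a-1)_+}.$$

Since $b\ge a$, each term $\Delta(F_tB_{t+1})$ in (5) is $O(\delta\epsilon^{-D})$. The term $\Delta(F_{T-1}\psi_T)$ differs from $\Delta(F_{T-1}B_T)$ by at most $E\zeta_T$, and the term $\Delta(\psi_1B_2)$ is symmetric.

It remains to bound $\Delta(F\psi_tB)$ for $1<t<T$, where $F=F_{t-1}$ and $B=B_{t+1}$. Write the above bounds on their norms as $\epsilon^{-N_1}$ and $\epsilon^{-N_2}$. Then $N_1,N_2\ge m-1$ and $N_1+N_2=2(m-1)+(T-3)(a-1)_+$.

*Case $m\ge2a$.* Here $b=2a$. The three terms of (8) have exponents

$$N_1+N_2+2a-1\ \ (\text{absent if }a=0),\qquad\max(N_1,N_2)+m+a-1,\qquad2m-1.$$

If $a\ge1$, the second is at most the first, which is at most $D$. If $a=0$, the second equals $2m-2$. So all are at most $D$.

*Case $m<2a$.* Here $b=m$, $a\ge2$ and $D=N_1+N_2+m-1$. Exchanging the models and reversing time if necessary, assume $N_2\le N_1$. Since $\psi_t=\xi_t$ at the values of the first model and $\alpha_*=1$,

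$$|\Delta(F\psi_tB)|\le|\Delta(F\xi_tB)|+E\{\zeta_t|B(\bar Z)|\}.$$

The first term is $O(\delta\epsilon^{-D})$. If $T\ge4$, then $N_1\ge m$, and (11) bounds the second term by a multiple of $\delta\epsilon^{-(N_2+2m-1)}\le\delta\epsilon^{-D}$.

If $T=3$, then $B=\xi_3$, and the second term is at most

$$E\{\zeta_2(1+\zeta_3)\}\lesssim\sum_{u=2,3}E(\zeta_u+\zeta_u^3).$$

Since $3\ge(2m-1)/(m-1)$, Lemma 1 and (3) give $E\zeta_u^3\lesssim\delta\epsilon^{-3(m-1)}=\delta\epsilon^{-D}$. This proves the claim.

Now let $\Pi$ send each coordinate to the nearest value of the first model. Since $|p_t(z)|\ge|z-\Pi z|(\epsilon/2)^{m-1}$, (10) gives

$$E|\bar Z_t-\Pi\bar Z_t|/\epsilon\lesssim\delta\epsilon^{1-2m}.$$

For a trajectory $(v_1,\dots,v_T)$ of values of the first model, choose $\epsilon$-smooth functions with $\psi_t(v_t)=1$ that vanish at the other values at visit $t$. The claim and the last display show that $Z$ and $\Pi\bar Z$ assign probabilities to this trajectory that differ by $O(\delta\epsilon^{-D})$. Their total variation distance is therefore of this order. The triangle inequality for $\rho_\epsilon$ completes part (1).

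***Part (2).*** Put

$$e=K-j-1,\qquad s=K-2,\qquad D_0=2(K-1)+(T-2)(j-1),\qquad P=\max(D_0,2K-1).$$

Then $1\le e\le j\le2e$ and $P\le D_+=2(K-1)+(T-3)(j-1)+2e-1$. Let $\epsilon=\delta^{1/D_+}$, $\epsilon\le\eta\le1$ and $\tau=\epsilon/\eta$. By Lemma 4, it suffices to show that $|\Delta(\Psi)|\lesssim\tau$ for $\eta$-smooth $\psi_t$.

*Step 1: two kinds of visit.* Call a visit *tight* if some monic $q_t$ of degree $j$, with roots in $[-1,1]$, satisfies $|q_t|\le\epsilon^s$ at all the values of one of the models. Otherwise call it *spread*.

At a spread visit, choose in either model $j+1$ states whose values $z_0,\dots,z_j$ maximize the absolute Vandermonde determinant. The maximum is positive, since otherwise the visit would be tight. By maximality, $\prod_{i\ne k}|z-z_i|$ is largest over the values of that model at $z=z_k$. Hence $\prod_{i\ne k}|z_k-z_i|>\epsilon^s$ for every $k$. Taking the values of the other $e$ states as the roots of $r$ shows that both models are $(e,\epsilon^{-s})$-split.

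*Step 2: replacing test functions by polynomials.* Redefine $q_1$ to have the $K$ values of the second model at visit 1 as its roots, and $q_T$ to have those of the first model at visit $T$. At the two ends and at tight interior visits, let $\psi_t^*$ interpolate $\psi_t$ at the roots of $q_t$. At other visits, let $\psi_t^*=\psi_t$. Put $\Psi^*=\prod_t\psi_t^*$.

At a modified visit, let $l=\deg q_t$. If $l\ge2$, put $U_t=\epsilon^{-1}(q_t^\circ)^{1/(l-1)}$. Then $|\psi_t-\psi_t^*|\lesssim\tau U_t^{l-1}$ by (3). If $l=1$, put $U_t=|q_t|/\epsilon$. Then $|\psi_t-\psi_t^*|\lesssim\tau U_t$ and $|\psi_t^*|\le1$. Telescoping the product gives

$$|\Psi-\Psi^*|\lesssim\tau\,(1+\max_tU_t)^P.\tag{12}$$

We show that $EU_t^P\lesssim1$ under both models.

At an end, $U_t=0$ under one model. Under the other, Lemma 1 gives $EU_t^{2K-1}\lesssim\delta\epsilon^{1-2K}$. Since $U_t\le2/\epsilon$, it follows that $EU_t^P\lesssim\delta\epsilon^{-P}\le1$.

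At a tight visit with $j\le2$, the quantity $\epsilon U_t$ is the distance to the nearest root of $q_t$. Since $s\ge j$, it is at most $\epsilon$ at the values of the model that witnesses tightness. Let $p$ have these $K$ values as its roots. Then $U_t\le1+\epsilon^{-1}(p^\circ)^{1/(K-1)}$ everywhere, and the argument for the ends applies.

At a tight visit with $j\ge3$, we have $P=D_0\ge4j$ and $\epsilon U_t\le|q_t|^{1/j}$. Let $2k$ be the largest even integer not exceeding $D_0/j$, so that $k\ge2$ and $D_0<(2k+2)j$. Then $2ks\ge D_0$:

- If $K\ge7$, then $s\ge3j/2$, so $2ks\ge3kj\ge(2k+2)j$.
- If $K=6$, then $D_0$ is even, so $D_0\le6k+4\le8k=2ks$.

Under either model, therefore,

$$E|q_t|^{D_0/j}\lesssim Eq_t^{2k}\lesssim\epsilon^{2ks}+\delta\lesssim\epsilon^{D_0}.\tag{13}$$

This proves $EU_t^P\lesssim1$ in every case. By (12), $|\Delta(\Psi)-\Delta(\Psi^*)|\lesssim\tau$.

*Step 3: applying the identity.* We apply Lemma 2 to $\Psi^*$. Take $B_T=\psi_T^*$. At tight interior visits, take $B_t=\psi_t^*B_{t+1}$, and at spread ones use (6). Construct $F_t$ symmetrically.

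We have $\psi_T^*=\psi_T$ at the values of the first model, $\psi_1^*=\psi_1$ at those of the second, and $|\psi_u^*|\lesssim\epsilon^{1-j}$ at interior visits. By (4), at visit $t$ we may take

$$\alpha_*\asymp\epsilon^{-(t-2)(j-1)},\qquad\gamma_*\asymp\epsilon^{-(T-t-1)(j-1)}.$$

Since $1\le e\le j$, induction with (7) gives

$$\|F_t\|\lesssim\tau\epsilon^{-(K-1)-(t-1)(j-1)},\qquad\|B_t\|\lesssim\tau\epsilon^{-(K-1)-(T-t)(j-1)}.$$

Apart from those at spread interior visits, all terms of (5) have the form $\Delta(F_tB_{t+1})$. These are $O(\tau\delta\epsilon^{-D_0})=O(\tau)$. At a spread interior visit, substitute $\lambda=\epsilon^{-(K-2)}$ in (8). Each of the three terms is then

$$O\big(\tau\epsilon^{-\{2(K-1)+(T-3)(j-1)+2e-1\}}\big)=O(\tau/\delta).$$

Hence $|\Delta(\Psi^*)|\lesssim\tau$, which proves part (2).

***Part (3).*** Now $K=2j$ and $e=j-1\ge1$. Put $D=(j-1)T$ and $\epsilon=\delta^{1/D}$, and repeat Step 1 with $s=2j$. The values do not depend on the visit, so either all visits are tight or all are spread.

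Suppose that all are tight. Replace every $\psi_t$, including the first and last, by its interpolant of degree at most $j-1$. Then (12) holds with $P=D$. The largest even integer $2k\le D/j$ satisfies $2ks\ge D$, so (13) holds with $D$ in place of $D_0$. Since $|\Delta(\Psi^*)|\lesssim\delta\eta^{-D}\le\tau$, we obtain $|\Delta(\Psi)|\lesssim\tau$.

Suppose that all are spread. Replace only $\psi_1$ and $\psi_T$, as in Step 2. This costs $O(\tau)$ because $D\ge2K-1$. Now $\alpha_*=\gamma_*=1$, and (7) gives

$$\|F_t\|\lesssim\epsilon^{-(3j-1)-(t-1)(j-2)},\qquad\|B_t\|\lesssim\epsilon^{-(3j-1)-(T-t)(j-2)}.$$

By these bounds and (8), every term of (5) is $O(\delta\epsilon^{-\{T(j-2)+5j+1\}})$. Since $T\ge6j\ge5j+2$, this is $O(\epsilon)$, and hence $O(\tau)$.

In both cases, Lemma 4 completes the proof. □
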